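# Decentralized Active Sensing with Arbitrarily Small Entropy Loss: An Exact Guarantee and an Optimal Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized data fusion and active sensing (D²FAS) algorithm of Chen *et al.* (2012) splits $K$ mobile sensors into groups of at most $\kappa$ that plan walks of length $L$ separately, ignoring covariances of size at most $\varepsilon$. Its entropy loss is known to be bounded if $K^{1.5}L^{2.5}\kappa\xi\varepsilon<1$, where $\xi$ bounds the entries of the groups' precision matrices. This paper improves that guarantee in two ways. First, we determine the worst-case loss of D²FAS exactly. It is smaller than the known bound by a factor of at least $KL$ and is governed by a coupling strength $\chi\le KL^2\kappa\xi\varepsilon$. Second, we give an algorithm that attains any prescribed loss $\delta\in(0,1]$ with no condition on $\chi$. For well-conditioned covariances and $\Delta$ walks per sensor, its running time is polynomial in the size of the groups' planning problems, times $\exp(\mathcal O(\chi^4\kappa^2\log^2\Delta/\delta^2))$. Under the randomized gap exponential time hypothesis, this exponent is optimal up to a constant factor, already for $\kappa=L=1$. With the other parameters bounded, the range in which the loss vanishes grows from $\xi\varepsilon=o(K^{-3/2})$ to $o(K^{-1})$ for D²FAS, and to $o(K^{-3/4})$ in subexponential time.

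## 1 Introduction

Mobile sensors that monitor a road network should drive where the traffic is least predictable. Under a Gaussian process (GP) model, this means choosing a joint walk of maximum entropy, and the number of joint walks is exponential in the number of sensors. D²FAS (Chen *et al.*, 2012) avoids the full search by letting weakly correlated groups of sensors plan independently. Its performance guarantee (their Theorem 2) bounds the entropy lost in this way, but only if the neglected covariances shrink like $K^{-3/2}$. The only means it offers of reducing the loss is to merge groups, which restores the exponential search.

How much does independent planning really lose, and how much computation does it take to recover the loss? We discuss the three issues involved along with the related work.

**Loss of independent planning.** The loss is controlled by the error of a block-diagonal determinant approximation, which Ipsen and Lee (2011) bound through a spectral radius. For scalar blocks, Brent *et al.* (2015) sharpen work of Ostrowski to a best possible entrywise bound. We extend their comparison argument to blocks and show that the resulting bound is the exact worst case of the planning problem (Section 3).

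**Recovering the loss.** Sequential and distributed greedy planners (Singh *et al.*, 2009; Xu *et al.*, 2024) guarantee a fraction of a monotone submodular objective. For $L=1$, our problem is determinant maximization under partition constraints (Nikolov and Singh, 2016). Bansal and Xu (2026) recently gave a polynomial-time $e^{\mathcal O(K)}$-approximation for it; see also Sun and Vondrák (2026). That result needs no weak coupling, but it permits an entropy loss of order $K$.

Arbitrarily small additive errors are known for dense polynomial objectives of bounded degree (Arora *et al.*, 1999; Mathieu and Schudy, 2008). The entropy is not such a polynomial. Its expansion can diverge when $\chi>1$, and its term of degree $j$ has weight up to $\chi^j$, so a generic treatment of the cubic term alone would put $\chi^6$ in the exponent. Our scheme handles the entire log-determinant with $\chi^4$ (Section 4).

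**Limits of efficient planning.** Aaronson *et al.* (2014) proved hardness of additive approximation for dense pairwise objectives (free games) and asked whether the exponent must be quadratic in the inverse accuracy. Golowich (2026) addresses that question. We claim no novelty for the hardness of such objectives. What we add is its transfer to the entropy for unbounded $\chi$, which shows that our scheme has the right exponent (Section 5.3).

Our contributions are:

- Determining the exact worst-case loss of D²FAS for all walk lengths and group sizes, and the exact condition under which it is finite (Theorem 1);
- Guaranteeing any prescribed loss with no smallness condition, which is our main result (Theorem 2);
- Analyzing the overheads of the new algorithm and proving a matching conditional lower bound (Theorem 3).

The proofs are in the appendices.

## 2 Active Sensing with a Sparse Gaussian Process

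We use the model of Chen *et al.* (2012). Let $\Sigma$ be the prior covariance of the measurements, $U$ a common support set, and $\Sigma_{YY|U}\triangleq\Sigma_{YY}-\Sigma_{YU}\Sigma_{UU}^{-1}\Sigma_{UY}$. Sensor $k$ has observed the segments $D_k$. Data fusion gives every sensor the matrix
$$\ddot\Sigma_{UU}\triangleq\Sigma_{UU}+\sum_k\Sigma_{UD_k}\Sigma_{D_kD_k|U}^{-1}\Sigma_{D_kU}.$$

Sensor $k$ chooses one of at most $\Delta\ge2$ walks $w_k$, which covers a set $Y_{w_k}$ of at most $L$ unobserved segments. For a joint walk $w=(w_1,\dots,w_K)$, let $Y_w$ list these sets, one block per sensor. The predictive covariance, assumed positive definite, and the entropy are
$$\overline\Sigma_w\triangleq\operatorname{diag}\big(\Sigma_{Y_{w_k}Y_{w_k}|U}\big)_{k}+\Sigma_{Y_wU}\ddot\Sigma_{UU}^{-1}\Sigma_{UY_w},\qquad \overline{\mathbb H}(w)\triangleq\tfrac12\log\det(2\pi e\,\overline\Sigma_w).\tag{1}$$
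Fix a maximizer $w^*$ of $\overline{\mathbb H}$. The *loss* of $w$ is $\overline{\mathbb H}(w^*)-\overline{\mathbb H}(w)$.

### 2.1 Coordination Graph

Two sensors are adjacent if, for some $w$, an entry of $\overline\Sigma_w$ between their walks exceeds $\varepsilon>0$ in absolute value. Let $\mathcal V_1,\dots,\mathcal V_N$ be the connected components and $\kappa\triangleq\max_n|\mathcal V_n|$. Setting the entries between different components to zero gives a block-diagonal matrix $\widehat\Sigma_w$. D²FAS returns a maximizer $\widehat w$ of $\det(2\pi e\,\widehat\Sigma_w)$.

Let $\xi$ be the largest absolute entry of $\widehat\Sigma_w^{-1}$ over all $w$. Theorem 2 of Chen *et al.* (2012) states that if $K^{1.5}L^{2.5}\kappa\xi\varepsilon<1$, then the loss of $\widehat w$ is at most
$$\epsilon_0\triangleq-\tfrac12\log\big(1-(K^{1.5}L^{2.5}\kappa\xi\varepsilon)^2\big).\tag{2}$$

**Definition 1 (Coupling and Conditioning)** *The weight of component $n$ and the coupling strength are*
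$$\theta_n\triangleq\xi\varepsilon L^2|\mathcal V_n|^2,\qquad\chi\triangleq\sum_n\theta_n\le KL^2\kappa\xi\varepsilon .$$
*A conditioning constant is a number $\gamma\in(0,1]$ such that $\overline\Sigma_w\succeq\gamma\widehat\Sigma_w$ for all $w$.*

*Remark.* A conditioning constant always exists, and measurement noise supplies one that does not depend on $K$. Suppose that the prior variances are at most $\sigma_{\max}^2$ and the new measurements carry independent noise of variance $\sigma_{\rm noise}^2$. Then $\overline\Sigma_w\succeq\sigma^2_{\rm noise}I$ and $\widehat\Sigma_w\preceq\kappa L\sigma^2_{\max}I$, so $\gamma=\sigma_{\rm noise}^2/(\kappa L\sigma_{\max}^2)$ is valid.

### 2.2 Normalized Covariances

Let $\mathcal A_n$ be the set of joint walks of component $n$, so that $|\mathcal A_n|\le q\triangleq\Delta^\kappa$. Let $\mathcal A$ be the disjoint union of these sets. For $i\in\mathcal A$, let $A_i$ be its diagonal block in (1) and $h_i\triangleq\frac12\log\det(2\pi eA_i)$.

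For $i\in\mathcal A_n$ and $j\in\mathcal A_m$ with $n\neq m$, let $E_{ij}$ be their cross-covariance block and $R_{ij}\triangleq A_i^{-1/2}E_{ij}A_j^{-1/2}$. Put $R_{ij}\triangleq0$ if $n=m$. This defines a symmetric block matrix $R$. A joint walk $w$ selects one index from each $\mathcal A_n$, hence a principal submatrix $R_w$, and
$$\overline{\mathbb H}(w)=\sum_{i\in w}h_i+\tfrac12\log\det(I+R_w).\tag{3}$$
The quantity $\|R_{ij}\|_F^2=\operatorname{tr}(A_i^{-1}E_{ij}A_j^{-1}E_{ij}^\top)$ is a sum of at most $(L|\mathcal V_n|)^2(L|\mathcal V_m|)^2$ terms, each at most $\xi^2\varepsilon^2$. Therefore
$$\|R_{ij}\|_F\le\sqrt{\theta_n\theta_m}.\tag{4}$$

## 3 Exact Loss of Independent Planning

By (3) and (4), the worst case for D²FAS should occur when all the neglected blocks have full size and reinforce each other. To quantify this, let
$$\varrho\triangleq\sum_n\frac{\theta_n}{1+\theta_n},\qquad \epsilon^\star\triangleq-\frac12\log\Big[(1-\varrho)\prod_n(1+\theta_n)\Big],$$
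with $\epsilon^\star\triangleq\infty$ if $\varrho\ge1$.

**Theorem 1 (Exact Worst-Case Loss)**

**A.** *The loss of $\widehat w$ is at most $\epsilon^\star$.*

**B.** *For all $L,\xi,\varepsilon$ and all component sizes, the supremum of the loss of $\widehat w$ over the instances with these parameters equals $\epsilon^\star$, however ties are broken.*

**C.** *If $\chi<1$, then $\epsilon^\star\le-\frac12\log(1-\chi^2)$. If $K^{1.5}L^{2.5}\kappa\xi\varepsilon<1$, then $\epsilon^\star\le\epsilon_0/(KL)$.*

The proof is in Appendix A. By part B, no better guarantee for D²FAS can be stated in these parameters. A smaller loss requires a different algorithm.

## 4 Active Sensing with Arbitrarily Small Loss

The idea is to guess the optimal walks of a few randomly chosen components. A correct guess locates a convex region that contains $w^*$ and on which the entropy is nearly a cubic polynomial, even if $\chi$ is large. A second guess makes the quadratic term nearly linear. The cubic term is then handled in about $\chi$ short steps, each of which needs a proportionally smaller guess.

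Guessing on a sample and linearizing are due to Arora *et al.* (1999). Our stepwise comparison with the optimum is related to the hybrid arguments of Goldreich *et al.* (1998) and Mathieu and Schudy (2008).

For $d\in\mathbb R^{\mathcal A}$, let $[d]$ be the block-diagonal matrix with blocks $d_iI$.

**Definition 2 (Fractional Walk)** *Let $\mathcal P$ be the set of $p\in\mathbb R^{\mathcal A}$ that restrict to a probability distribution on each $\mathcal A_n$. The relaxed entropy is*
$$F(p)\triangleq\langle h,p\rangle+\tfrac12\log\det\big(I+[p]^{1/2}R[p]^{1/2}\big).$$

This is a block form of the softmax extension of Gillenwater *et al.* (2012). By (3), $F$ agrees with $\overline{\mathbb H}$ at the vertices of $\mathcal P$. We write $p^*$ for the vertex corresponding to $w^*$.

**Lemma 1 (Rounding)** *Every $p\in\mathcal P$ satisfies $I+[p]^{1/2}R[p]^{1/2}\succeq\gamma I$. If $\chi\theta_n\le\gamma/2$, then the distribution of component $n$ can be replaced by a point mass while decreasing $F$ by at most $(\chi\theta_n/\gamma)^2/2$.*

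We measure the distance between fractional walks through the linear map $G(d)\triangleq R[d]R$. For a block matrix $X$ and a vector $v$, define
$$\|X\|_\star^2\triangleq\sum_{n,m}\max_{i\in\mathcal A_n,\,j\in\mathcal A_m}\|X_{ij}\|_F^2,\qquad\|v\|_\diamond\triangleq\sum_n\max_{i\in\mathcal A_n}|v_i|.$$
Let $R\odot X$ be the scalar matrix with entries $\operatorname{tr}(R_{ij}X_{ij}^\top)$, and let $\Gamma(d,d')\triangleq(R\odot G(d))d'$. Then
$$\langle d'',\Gamma(d,d')\rangle=\operatorname{tr}([d'']R[d]R[d']R),$$
which is symmetric in its three arguments.

**Definition 3 (Local Model)** *Given $p^0\in\mathcal P$, let $P\triangleq[p^0]$ and*
$$Q\triangleq(I+P^{1/2}RP^{1/2})^{-1},\qquad S\triangleq RP^{1/2}QP^{1/2}R,$$
$$W\triangleq R\odot(R-2S),\qquad g_i\triangleq h_i-\tfrac12\operatorname{tr}S_{ii}.$$

**Lemma 2 (Cubic Approximation)** *Let $p\in\mathcal P$, $d=p-p^0$, and $\beta=\|G(d)\|_\star$. If $\beta\le\gamma^2/40$, then*
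$$\Big|F(p)-F(p^0)-\langle g,d\rangle+\tfrac14\langle d,Wd\rangle-\tfrac16\langle d,\Gamma(d,d)\rangle\Big|\le30\beta^2/\gamma^4 .$$

The error does not depend on $\chi$, and $d$ itself need not be small. This is what lets us drop the smallness condition while keeping the exponent $\chi^4$.

**Definition 4 (Poll)** *A poll of size $s$ consists of independent components $n_1,\dots,n_s$, each equal to $n$ with probability $\theta_n/\chi$. Given a guessed walk $i(n)\in\mathcal A_n$ for each polled component, its estimate is*
$$\widetilde p\triangleq\frac1s\sum_{r=1}^s\frac{\chi}{\theta_{n_r}}\,\mathbf e_{i(n_r)},$$
*where $\mathbf e_i$ is a coordinate vector.*

If the guess agrees with $w^*$, then $\mathbb E\widetilde p=p^*$.

For a target loss $\delta$, set
$$\lambda\triangleq c_1\log q,\quad\eta\triangleq c_2\gamma^2\delta,\quad t\triangleq\lceil\lambda\chi^4/\eta^2\rceil,\quad T\triangleq\lceil\chi\rceil,$$
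where $c_1$ is a large and $c_2$ a small absolute constant. Call component $n$ *heavy* if $\theta_n>\chi/t$. There are fewer than $t$ heavy components.

We use a standard deterministic routine $\mathrm{Solve}(\varphi,v)$ for a convex function $\varphi$ on a face $\mathcal P_0$ of $\mathcal P$. If $\{p\in\mathcal P_0:\varphi(p)\le1\}$ is nonempty, it returns $y\in\mathcal P_0$ such that $\varphi(y)\le2$ and $\langle v,y\rangle\ge\langle v,p\rangle-\eta$ for every $p$ in that set. Otherwise it may fail. The ellipsoid method does this in polynomial time (Grötschel *et al.*, 1988).

---

**Algorithm 1: Refined active sensing**

If $\chi^2<\eta$, return $\widehat w$. Otherwise, draw two polls of size $t$ and $2T$ polls of size $\lceil t/T\rceil$, all independently. Run the following steps for every guess of the walks of the heavy and polled components, skipping a guess if Solve fails.

1. Let $\mathcal P_0$ be the face of $\mathcal P$ on which the heavy components take their guessed walks. Let $\widetilde p^{\,1},\widetilde p^{\,2}$ be the estimates of the first two polls.
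2. Compute $p^0=\mathrm{Solve}\big(p\mapsto\|G(p-\widetilde p^{\,1})\|_\star/(10\eta),\,0\big)$ and its local model.
3. Put $g'=g-\frac14W(\widetilde p^{\,2}-p^0)$ and
$$\varphi(p)=\max\Big\{\frac{\|G(p-p^0)\|_\star}{30\eta},\ \frac{\gamma\|W(p-\widetilde p^{\,2})\|_\diamond}{40\eta}\Big\}.$$
4. For $r=1,\dots,T$: form $z'$ and $z''$ by substituting the estimates of two unused polls for $\widetilde p$ in
$$\frac1T\sum_{j<r}y^j+\Big(1-\frac{r-1}T\Big)\widetilde p-p^0,$$
and compute $y^r=\mathrm{Solve}\big(\varphi,\,g'+\frac12\Gamma(z',z'')\big)$.
5. Starting from $\frac1T\sum_ry^r$, replace the distribution of each component in turn by the point mass that maximizes $F$. Record the resulting joint walk.

Return the joint walk of largest entropy among $\widehat w$ and those recorded.

---

**Theorem 2 (Performance Guarantee)** *Given any instance with conditioning constant $\gamma$ and any $\delta\in(0,1]$, Algorithm 1 returns a joint walk whose loss is at most $\delta$ with probability at least $2/3$. The loss never exceeds that of D²FAS. The number of arithmetic operations is*
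$$\mathrm{poly}\cdot\exp\left(\mathcal O\Big(\frac{\chi^4\kappa^2\log^2\Delta}{\gamma^4\delta^2}\Big)\right),\tag{5}$$
*where* poly *is a fixed polynomial in the input length and $\Delta^\kappa$.*

Appendix B proves the theorem and Lemmas 1 and 2.

*Remark 1.* Keeping the best of $r$ independent runs reduces the failure probability to $3^{-r}$.

*Remark 2.* Since the theorem puts no condition on $\varepsilon$, one may raise $\varepsilon$ until $\kappa=1$. No group then has to enumerate its joint walks.

## 5 Time and Communication Overheads

### 5.1 Time Complexity

Each guess takes polynomial time. If the sensors share a random seed, they draw the same polls and can divide the guesses evenly among themselves. For fixed $\chi,\kappa,\Delta,\gamma$, the time (5) is $2^{\mathcal O(1/\delta^2)}$ times a polynomial whose degree does not depend on $\delta$.

### 5.2 Communication Complexity

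In D²FAS, sensor $k$ already broadcasts $\mathcal O(\Delta L|U|)$ numbers from which the second term of $\overline\Sigma_w$ can be computed. For Algorithm 1, it also broadcasts its blocks $\Sigma_{Y_{w_k}Y_{w_k}|U}$ and, at the end, its best candidate. This adds $\mathcal O(\Delta L^2+K)$ numbers per sensor, whatever the value of $\delta$. No raw observations are exchanged.

### 5.3 Optimality of the Exponent

The randomized *gap exponential time hypothesis* (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with linearly many clauses. It asserts that randomized algorithms need exponential time to distinguish satisfiable formulas from those in which a fixed fraction of the clauses must fail. By the linear-size reductions of Papadimitriou and Yannakakis (1991), it implies:

**(H)** There are constants $\bar d,\mu_0,c_0>0$ such that no randomized $\mathcal O(2^{c_0\nu})$-time algorithm estimates, with probability $0.6$, the maximum cut of every $\nu$-vertex graph of degree at most $\bar d$ to within $\mu_0\nu$.

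**Theorem 3 (Matching Lower Bound)** *Assume* (H), *and let $c>0$ be a sufficiently small constant. Let $K$, $\Delta=2^\ell$, $\chi$, and $\delta$ be functions of $\nu$, computable in time polynomial in $\nu$, with $\ell$ a positive integer. Suppose that, for large $\nu$,*
$$\delta=\frac{c\chi^2\ell}{\sqrt\nu}\le c^2\min\Big\{1,\chi^2,\frac{\chi}{\sqrt\Delta}\Big\},\qquad\frac{\nu}{c\ell}\le K\le2^{c\nu}.\tag{6}$$
*Then no randomized algorithm running in time $2^{c\nu}=2^{c^3\chi^4\ell^2/\delta^2}$ attains loss at most $\delta$ with probability $2/3$ on all instances with these parameters, $\kappa=L=\xi=1$, and $\gamma=1/2$.*

The proof is in Appendix C. Up to constants in the exponent, the condition on $K$ says that the time bound lies between linear time and exhaustive search.

## 6 Discussion

Let $L,\kappa,\Delta$, and $1/\gamma$ be bounded as $K\to\infty$. The table shows when the loss is guaranteed to tend to zero.

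| Guarantee | Algorithm | Time | Range of $\xi\varepsilon$ |
|---|---|---|---|
| Chen *et al.* (2012) | D²FAS | polynomial | $o(K^{-3/2})$ |
| Theorem 1 | D²FAS | polynomial | $o(K^{-1})$ |
| Theorem 2 | Algorithm 1 | polynomial | $o(K^{-1}\log^{1/4}K)$ |
| Theorem 2 | Algorithm 1 | $\mathrm{poly}\cdot2^{o(K)}$ | $o(K^{-3/4})$ |

The second range is sharp by Theorem 1B. The last two are sharp under Gap-ETH, by Theorem 3 with $\Delta=2$, constant $\delta$, and $\nu=\Theta(\log K)$ or $\nu=\Theta(K)$, respectively.

The lower bounds use general positive definite covariances and large support sets, so particular kernels may be easier. We do not claim that the dependence of (5) on $\gamma$ or $\kappa$ is optimal. The constants have not been optimized, and we report no experiments.

## 7 Conclusion

We have replaced the performance guarantee of D²FAS by its exact worst case and shown that the remaining loss can be reduced to any prescribed level, with little extra communication and no smallness condition. Under Gap-ETH, the exponent of the running time has the best possible dependence on the coupling strength, the accuracy, and the number of walks. It remains open whether the same trade-off can be attained when each sensor stores only its neighbors' planning data.

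## Appendix A: Proof of Theorem 1

**Part A.** Assume $\varrho<1$. Fischer's inequality gives $\det(I+R_{w^*})\le1$, and $\widehat w$ maximizes $\sum_{i\in w}h_i$. By (3), the loss is at most $-\frac12\log\det(I+R_{\widehat w})$.

Let $B$ be the $N\times N$ matrix with zero diagonal and $B_{nm}=\sqrt{\theta_n\theta_m}$ otherwise. Then $I-B=\operatorname{diag}(1+\theta_n)-\sqrt\theta\sqrt\theta^{\,\top}$. This matrix is positive definite exactly when $\varrho<1$, and its determinant is $(1-\varrho)\prod_n(1+\theta_n)$.

Since $B$ has nonnegative entries, its spectral norm is its largest eigenvalue, so $\|B\|<1$. By (4), $\|R_w\|\le\|B\|$. The trace of a product of two or more blocks is at most the product of their Frobenius norms in absolute value, so $|\operatorname{tr}R_w^j|\le\operatorname{tr}B^j$ for $j\ge2$. Both traces vanish for $j=1$. Hence
$$-\log\det(I+R_w)\le\sum_{j\ge2}\frac{\operatorname{tr}B^j}{j}=-\log\det(I-B)=2\epsilon^\star .$$

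**Part C.** We have $\varrho\le\chi<1$ and $\operatorname{tr}B^j\le\|B\|_F^j\le\chi^j$ for $j\ge2$. Thus
$$2\epsilon^\star\le-\log(1-\chi)-\chi\le-\log(1-\chi^2).$$
Also $\chi^2\le(K^{1.5}L^{2.5}\kappa\xi\varepsilon)^2/(KL)$. The second claim follows because $x\mapsto-\log(1-x)$ is convex and vanishes at $0$.

**Realizing a covariance.** Give each sensor its own disjoint paths of $L$ unobserved segments as its walks, and let $Y$ be the set of all these segments. Let $C$ be any positive definite matrix indexed by $Y$, and take $0<\sigma<\lambda_{\min}(C)$. Let $U$ be a disjoint copy of $Y$, and put
$$\Sigma_{YY}=C,\qquad\Sigma_{UU}=\Sigma_{UY}=C-\sigma I.$$
This prior is positive definite because $\Sigma_{YY|U}=\sigma I$. Make all previously observed segments independent of $Y\cup U$. Then $\ddot\Sigma_{UU}=\Sigma_{UU}$, and each $\overline\Sigma_w$ is the corresponding principal submatrix of $C$. So an instance can be specified by giving $C$.

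**Part B.** Take $\varepsilon'\in(0,\varepsilon]$ such that $\varrho<1$ when computed with $\varepsilon'$. Put $l_n=L|\mathcal V_n|$. For large $M$, let $v_n>0$ solve
$$\frac1{l_nv_n}+\frac{1-1/l_n}{M+v_n}=\xi,$$
and let $v_n'=(1+1/M)v_n$. Both $v_n$ and $v'_n$ are at least $1/(\xi l_n)$ and tend to that value as $M\to\infty$.

Each sensor has two walks. At position $a\in\{1,\dots,l_n\}$ of component $n$, the first walk measures $O_{na}+X_{na}$ and the second measures $O_{na}+X'_{na}$. Here $O,X,X'$ are independent centered Gaussian families:

- The vectors $O_n$ are independent, with covariances $M(I-\mathbf 1\mathbf 1^\top/l_n)$.
- The $X_{na}$ are independent, with variances $v_n$.
- The $X'_{na}$ have variances $v_n'$, covariance $0$ within a component, and covariance $-\varepsilon'$ between components.

Let $B'$ have zero diagonal and $B'_{nm}=\varepsilon'\sqrt{l_nl_m/(v'_nv'_m)}\le\xi\varepsilon'l_nl_m$. As in part A, $\|B'\|<1$. The correlation matrix of $X'$ acts as $I-B'$ on the normalized indicator vectors of the components, and as the identity on their orthogonal complement. So $X'$ exists, and the covariance $C$ of all the measurements is positive definite.

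For large $M$, the covariances $-M/l_n$ connect each prescribed component, and there are no edges between components. Each block $A_i$ equals $M(I-\mathbf 1\mathbf 1^\top/l_n)$ plus a diagonal matrix with entries $v_n$ or $v_n'$. The largest absolute entry of a positive definite matrix lies on its diagonal. Hence the largest entry of any $A_i^{-1}$ occurs when all sensors take their first walks, and it equals $\xi$ by the choice of $v_n$.

Since $v'_n>v_n$, D²FAS has a unique choice, namely all the second walks. For these, $A_i\mathbf 1=v_n'\mathbf 1$, so $\det(I+R_{\widehat w})=\det(I-B')$. Taking all the first walks gives $R_w=0$ and lowers $\sum h_i$ by at most $\frac{KL}2\log(1+1/M)$. The loss is therefore at least
$$-\tfrac12\log\det(I-B')-\tfrac{KL}2\log(1+1/M).$$
As $M\to\infty$, this tends to $\epsilon^\star$ computed with $\varepsilon'$. If $\varrho<1$, take $\varepsilon'=\varepsilon$. Otherwise, let $\varepsilon'$ increase to the value at which $\varrho=1$, so that the loss tends to infinity. ∎

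## Appendix B: Proof of Theorem 2

We use three consequences of the definitions and (4). First, if $u,u'\ge0$ have total mass at most $a,a'$, respectively, on each $\mathcal A_n$, then
$$\|[u]^{1/2}X[u']^{1/2}\|_F\le\sqrt{aa'}\,\|X\|_\star.\tag{7}$$
Second, for $p\in\mathcal P$ and $i\in\mathcal A_n$, the block row $R_{i\cdot}$ satisfies
$$\|R_{i\cdot}[p]^{1/2}\|_F^2\le\chi\theta_n.\tag{8}$$
Third, if $e$ is a difference of two points of $\mathcal P$, then for all $v$ and $d$,
$$|\langle v,e\rangle|\le2\|v\|_\diamond,\qquad|\langle e,\Gamma(d,e)\rangle|\le4\chi\|G(d)\|_\star.\tag{9}$$
The last inequality is Cauchy–Schwarz over pairs of components.

### B.1 Proof of Lemma 1

Draw $w$ by choosing $i_n\in\mathcal A_n$ independently according to $p$. Given a block vector $v$, put $u_n=v_{i_n}/\sqrt{p_{i_n}}$. By the definition of $\gamma$, we have $u^\top R_wu\ge-(1-\gamma)\|u\|^2$. Since $R$ vanishes within components, the left side has expectation $v^\top[p]^{1/2}R[p]^{1/2}v$. Also $\mathbb E\|u\|^2\le\|v\|^2$. This proves the first claim.

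Let $P'$ be $[p]$ with the weights of component $n$ set to zero, and let $Q'=(I+P'^{1/2}RP'^{1/2})^{-1}$. The first claim, applied to a principal submatrix, gives $\|Q'\|\le1/\gamma$. For $i\in\mathcal A_n$, let
$$X_i=Q'^{1/2}P'^{1/2}R_{i\cdot}^\top R_{i\cdot}P'^{1/2}Q'^{1/2}\succeq0.$$
By (8), $\operatorname{tr}X_i\le\chi\theta_n/\gamma\le1/2$. A Schur complement shows that, up to a term not involving the weights of component $n$, $F(p)$ equals
$$\sum_{i\in\mathcal A_n}p_ih_i+\tfrac12\log\det\Big(I-\sum_{i\in\mathcal A_n}p_iX_i\Big)\le\sum_{i\in\mathcal A_n}p_i\big(h_i-\tfrac12\operatorname{tr}X_i\big).$$
At the point mass on $i$, the left side is at least $h_i-\frac12\operatorname{tr}X_i-\frac12(\operatorname{tr}X_i)^2$, since $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. Choose $i$ to maximize $h_i-\frac12\operatorname{tr}X_i$. ∎

### B.2 Proof of Lemma 2

Write $D=[d]$, $G=RDR$, and $\Omega=P^{1/2}QP^{1/2}$, so that $S=R\Omega R$. Since $(I+PR)^{-1}=I-\Omega R$, Sylvester's determinant identity gives
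$$F(p)-F(p^0)=\langle h,d\rangle+\tfrac12\log\det(I+Z),\qquad Z\triangleq\operatorname{sgn}(D)|D|^{1/2}(R-S)|D|^{1/2}.\tag{10}$$

By Lemma 1, both $Q$ and $P^{1/2}RP^{1/2}Q=I-Q$ have norm at most $1/\gamma$. Using $R[p]R=RPR+G$ and (7),
$$\|[p]^{1/2}RP^{1/2}Q\|^2=\|QP^{1/2}(RPR+G)P^{1/2}Q\|\le\frac{1+\beta}{\gamma^2}\le\frac2{\gamma^2}.\tag{11}$$
Since $|D|\preceq[p]+P$, the matrix $V\triangleq|D|^{1/2}RP^{1/2}Q$ satisfies $\|V\|\le\sqrt3/\gamma$.

*The remainder.* We have $(R-S)D(R-S)=(I-R\Omega)G(I-\Omega R)$ and $|D|^{1/2}(I-R\Omega)=|D|^{1/2}-VP^{1/2}$. So (7) yields
$$\|Z^2\|_F\le(\sqrt2+\sqrt3/\gamma)^2\beta\le10\beta/\gamma^2\le1/4.$$
By Schur's inequality, the possibly complex eigenvalues $\mu$ of $Z$ satisfy $\sum|\mu|^4\le\|Z^2\|_F^2$. In particular $|\mu|\le1/2$. The logarithmic series then gives
$$\big|\log\det(I+Z)-\operatorname{tr}Z+\tfrac12\operatorname{tr}Z^2-\tfrac13\operatorname{tr}Z^3\big|\le\tfrac12\sum|\mu|^4\le50\beta^2/\gamma^4.\tag{12}$$

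*The first three terms.* Expanding $\operatorname{tr}Z^j=\operatorname{tr}\big((DR-DR\Omega R)^j\big)$ gives
$$\operatorname{tr}Z=-\sum_id_i\operatorname{tr}S_{ii},\qquad\operatorname{tr}Z^2=\langle d,Wd\rangle+\operatorname{tr}\big((\Omega G)^2\big),$$
$$\operatorname{tr}Z^3=\langle d,\Gamma(d,d)\rangle-3\operatorname{tr}(\Omega GDG)+3\operatorname{tr}(\Omega RDG\Omega G)-\operatorname{tr}\big((\Omega G)^3\big).$$
By (7), $|\operatorname{tr}((\Omega G)^j)|\le(\beta/\gamma)^j$ for $j=2,3$, and $|\operatorname{tr}(\Omega GDG)|\le2\beta^2/\gamma$. Finally,
$$|\operatorname{tr}(\Omega RDG\Omega G)|\le\|V\|\,\||D|^{1/2}GP^{1/2}\|_F\,\|Q\|\,\|P^{1/2}GP^{1/2}\|_F\le\sqrt6\,\beta^2/\gamma^2.$$
Substituting in (10) and (12) bounds the total error by $\frac12(50+\frac12+2+\sqrt6+\frac13)\beta^2/\gamma^4\le30\beta^2/\gamma^4$. ∎

### B.3 Accuracy of a Poll

Let $i_m^*\in\mathcal A_m$ be the index selected by $w^*$.

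**Lemma 3** *Let $\widetilde p$ be the estimate of a poll of size $s\ge\lambda$ under the correct guess.*

**A.** $\mathbb E\|G(\widetilde p-p^*)\|_\star\le\chi^2\sqrt{\lambda/s}$.

**B.** *Let $X$ be a fixed block matrix such that $\|X_{ij}\|_F\le b\sqrt{\theta_n\theta_m}$ for all $i\in\mathcal A_n$ and $j\in\mathcal A_m$, and $\sum_n\max_{i\in\mathcal A_n}\|X_{i\cdot}[p^*]^{1/2}\|_F^2\le a^2$. Then*
$$\mathbb E\|(R\odot X)(\widetilde p-p^*)\|_\diamond\le\tfrac12\big(a\chi\sqrt{\lambda/s}+b\chi^2\lambda/s\big).$$
*One may always take $a=\|X\|_\star$.*

*Proof.* We use Bernstein's inequality in Hilbert space (Pinelis, 1994). For $s$ independent centered vectors of norm at most $u$ and mean squared norm at most $v^2$, their average has norm at least $x$ with probability at most $2\exp(-sx^2/(2v^2+2ux))$.

Consider at most $q^2$ vector-valued functions of a polled component, each with norm at most $u$ and mean squared norm at most $v^2$. Center them, take a union bound, and integrate the tail. For large enough $c_1$, this shows that the largest error of their empirical means has root mean square at most
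$$\tfrac12\big(v\sqrt{\lambda/s}+u\lambda/s\big).\tag{13}$$

For part A, fix $n,n'$ and apply (13) to the functions $m\mapsto(\chi/\theta_m)R_{i,i_m^*}R_{i_m^*,j}$ with $i\in\mathcal A_n$ and $j\in\mathcal A_{n'}$. By (4), we may take $u=v=\chi\sqrt{\theta_n\theta_{n'}}$. Sum the squares over $n,n'$ and apply Jensen's inequality.

For part B, fix $n$ and use the functions $m\mapsto(\chi/\theta_m)(R\odot X)_{i,i_m^*}$ with $i\in\mathcal A_n$. Here $u=b\chi\theta_n$ and $v^2=\chi\theta_n\max_{i\in\mathcal A_n}\|X_{i\cdot}[p^*]^{1/2}\|_F^2$. Sum over $n$ and apply Cauchy–Schwarz. ∎

### B.4 Analysis of Algorithm 1

Take $c_2\le1/2400$. The implicit constants in the loss estimates below are absolute and do not depend on $c_2$.

If $\chi^2<\eta$, Theorem 1 bounds the loss by $\chi^2\le\delta$. Assume therefore that $\eta\le\chi^2$. Since $\eta\le1/2$, we then have
$$\eta\le\chi,\qquad T\eta\le2\chi,\qquad t/T\ge\lambda\ge1 .\tag{14}$$
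At most $3t+2T\lceil t/T\rceil\le7t$ components are guessed, and $t\le2\lambda\chi^4/\eta^2$. So there are at most $q^{7t}$ guesses, which gives (5). It remains to analyze the guess that agrees with $w^*$. For this guess, $p^*\in\mathcal P_0$.

*Step 2.* By Lemma 3A and Markov's inequality, $\|G(p^*-\widetilde p^{\,1})\|_\star\le10\eta$ with probability at least $0.9$. Condition on such a first poll. Then Solve succeeds, and $\|G(p^*-p^0)\|_\star\le30\eta$.

*Step 3.* Let $i\in\mathcal A_n$ and $j\in\mathcal A_m$. By (8), $\|S_{ij}\|_F\le(\chi/\gamma)\sqrt{\theta_n\theta_m}$. By (8) and (11) with $p=p^*$, we also have $\|S_{i\cdot}[p^*]^{1/2}\|_F\le\sqrt{2\chi\theta_n}/\gamma$. So Lemma 3B applies to $X=R-2S$ with $a=4\chi/\gamma$ and $b=1+2\chi/\gamma$, and gives
$$\mathbb E\|W(\widetilde p^{\,2}-p^*)\|_\diamond\le\frac12\Big(\frac{4\eta}\gamma+\Big(1+\frac{2\chi}\gamma\Big)\frac{\eta^2}{\chi^2}\Big)\le\frac{4\eta}\gamma .$$
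Thus $\varphi(p^*)\le1$ with probability at least $0.9$. Condition on such a second poll. All later calls of Solve then succeed and return points of the convex set $\mathcal C\triangleq\{p\in\mathcal P_0:\varphi(p)\le2\}$.

For $p\in\mathcal C$ and $d=p-p^0$, we have $\|G(d)\|_\star\le60\eta\le\gamma^2/40$. By (9), $|\langle d,Wd\rangle-\langle d,W(\widetilde p^{\,2}-p^0)\rangle|\le160\eta/\gamma$. Put $\Pi(d)\triangleq\langle g',d\rangle+\frac16\langle d,\Gamma(d,d)\rangle$. Lemma 2 now gives
$$|F(p)-F(p^0)-\Pi(p-p^0)|=\mathcal O(\eta/\gamma+\eta^2/\gamma^4)\quad\text{for all }p\in\mathcal C.\tag{15}$$

*Step 4.* For $r=0,\dots,T$, define
$$z^r\triangleq\frac1T\sum_{j\le r}y^j+\Big(1-\frac rT\Big)p^*-p^0\ \in\ \mathcal C-p^0 .$$
These points lead from the unknown optimum to the computed average. Fix $r\ge1$, and write $z=z^{r-1}$, $e=y^r-p^*$, and $\mathrm{err}_r=\|\Gamma(z',z'')-\Gamma(z,z)\|_\diamond$. Since $z^r=z+e/T$,
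$$\Pi(z^r)-\Pi(z)=\frac{\langle g'+\frac12\Gamma(z,z),e\rangle}T+\frac{\langle e,\Gamma(z,e)\rangle}{2T^2}+\frac{\langle e,\Gamma(e,e)\rangle}{6T^3}.$$
Because $\varphi(p^*)\le1$, the guarantee of Solve and (9) bound the first term below by $-(\eta+\mathrm{err}_r)/T$. Since $\|G(z)\|_\star\le60\eta$ and $\|G(e)\|_\star\le90\eta$, the other two terms are $\mathcal O(\chi\eta/T^2)=\mathcal O(\eta/T)$ by (9). Summing over $r$,
$$\Pi(z^T)\ge\Pi(z^0)-\mathcal O(\eta)-\frac1T\sum_r\mathrm{err}_r.\tag{16}$$

To bound $\mathrm{err}_r$, condition on all earlier polls, which fixes $z$. By the symmetry of $\Gamma$,
$$\Gamma(z',z'')-\Gamma(z,z)=(R\odot G(z'))(z''-z)+(R\odot G(z))(z'-z).$$
The vectors $z'-z$ and $z''-z$ are independent poll errors multiplied by a number in $(0,1]$. Their polls have size $s\ge\lambda$, and $\sqrt{\lambda/s}\le\sqrt T\eta/\chi^2$.

Every point of $\mathcal P$ and every poll estimate is nonnegative and satisfies $\sum_n\theta_n\sum_{i\in\mathcal A_n}p_i=\chi$. By (4), both $G(z)$ and $G(z')$ therefore satisfy the hypothesis of Lemma 3B with $b=2\chi$. Also, Lemma 3A gives $\mathbb E\|G(z')\|_\star\le60\eta+\sqrt T\eta$. Apply Lemma 3B to each of the two terms, conditioning on $z'$ for the first. With (14), this gives
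$$\mathbb E\,\mathrm{err}_r=\mathcal O\Big(\sqrt T\eta\cdot\chi\cdot\frac{\sqrt T\eta}{\chi^2}+\chi^3\cdot\frac{T\eta^2}{\chi^4}\Big)=\mathcal O\Big(\frac{T\eta^2}{\chi}\Big)=\mathcal O(\eta).$$
So the average error in (16) is $\mathcal O(\eta)$ with probability at least $0.9$. In that case, (15) yields
$$F\Big(\frac1T\sum_ry^r\Big)\ge F(p^*)-\mathcal O(\eta/\gamma+\eta^2/\gamma^4).$$

*Step 5.* The heavy components already have point masses, so they lose nothing. Every other component satisfies $\chi\theta_n\le\chi^2/t\le\eta\le\gamma/2$. By Lemma 1, the total rounding loss is at most
$$\frac{\chi^2}{2\gamma^2}\cdot\frac\chi t\sum_n\theta_n=\frac{\chi^4}{2\gamma^2t}\le\frac{\eta^2}{2\gamma^2}.$$

Altogether, with probability at least $0.7$, some recorded walk has loss $\mathcal O(\eta/\gamma+\eta^2/\gamma^4)=\mathcal O(c_2\delta)$. This is at most $\delta$ for small enough $c_2$. ∎

## Appendix C: Proof of Theorem 3

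We first turn a sparse cut problem into a dense pairwise objective. For this we use the classical Gaussian embedding of $\ell_2$ into $\ell_1$; such embeddings were used to prove hardness of matrix norms by Bhattiprolu *et al.* (2019). We then encode the objective as an entropy.

Implicit constants may depend on $\bar d$ and $\mu_0$, but not on $c$. Put $z=\chi^2\ell/\sqrt\nu$. Condition (6) gives
$$\delta=cz,\qquad z\le c,\qquad\ell\le c\sqrt\nu,\qquad\chi^2\Delta/K\le c^3,\qquad\chi^4\ell/K\le cz^2.\tag{17}$$

**A dense objective.** Take a graph as in (H). Adding fewer than $\ell$ isolated vertices affects only constants, so assume that $\ell$ divides $\nu$. Let $B$ be the signed edge–vertex incidence matrix divided by $\sqrt{2\bar d}$, so that $\|B\|\le1$. Let $\omega=\max_{u\in\{\pm1\}^\nu}\|Bu\|/\sqrt\nu\in[0,1]$. The maximum cut equals $\bar d\nu\omega^2/2$. It thus suffices to estimate $\omega$ to within $4\alpha$, where $\alpha=\mu_0/(4\bar d)$. Set
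$$A=\lceil2/\alpha^2\rceil,\qquad\tau=4/\alpha,\qquad\Lambda=A\nu^{3/2}/\ell,\qquad M=A\nu^2/\ell^2.$$

Let $\Xi$ be a standard Gaussian matrix with $A\nu$ rows and one column per edge. Split $u\in\{\pm1\}^\nu$ and $v\in\{\pm1\}^{A\nu}$ into groups $u_k$ and $v_j$ of $\ell$ bits. Split the columns of $B$ and the rows of $\Xi$ accordingly. For each of the $M$ pairs $(k,j)$, put
$$\zeta_{kj}=v_j^\top\Xi_jB_ku_k/\ell,$$
and let $\bar\zeta_{kj}$ be this number clipped to $[-\tau,\tau]$. We claim that, with probability $1-o(1)$,
$$\Big|\Lambda^{-1}\max_{u,v}\sum_{k,j}\bar\zeta_{kj}-\sqrt{2/\pi}\,\omega\Big|\le2\alpha.\tag{18}$$

We use Gaussian concentration: a $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2b^2)}$.

For fixed $u$, we have $\max_v\sum\zeta_{kj}=\|\Xi Bu\|_1/\ell$. This function of $\Xi$ has mean $\Lambda\sqrt{2/\pi}\,\|Bu\|/\sqrt\nu$ and Lipschitz constant at most $\sqrt A\,\nu/\ell$. It deviates by more than $\alpha\Lambda$ with probability at most $2e^{-\nu}$, which permits a union bound over $u$.

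For fixed $(u,v)$, the vectors $\Xi_j^\top v_j/\sqrt\ell$ are independent standard Gaussians. The vectors $B_ku_k/\sqrt\ell$ are images under $B$ of orthonormal vectors. So $\zeta$ is distributed as $Ox$, where $\|O\|\le1$ and $x$ is standard Gaussian in $\mathbb R^M$.

The clipping error $\sum(\zeta_{kj}-\bar\zeta_{kj})$ is an odd function of $x$. On the ball $\|x\|\le2\sqrt M$, at most $4M/\tau^2$ coordinates are clipped, so the error is $(2\sqrt M/\tau)$-Lipschitz there. Its composition with the projection onto the ball is odd, hence has mean zero, and has this Lipschitz constant everywhere. The clipping error therefore exceeds $\alpha\Lambda$ in absolute value with probability at most $2e^{-M/2}+2e^{-2A\nu}\le4e^{-2A\nu}$. A union bound over the $2^{(A+1)\nu}$ pairs $(u,v)$ proves (18).

**The sensing instance.** There are $K_0=(A+1)\nu/\ell$ groups, and $K_0\le K$ for small $c$. Assign $r=\lfloor K/K_0\rfloor$ sensors to each group. Each sensor has one single-segment walk for each string in $\{\pm1\}^\ell$. All variances are $1$.

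Put $\varepsilon=\chi/K$. Between walk $u_k$ of a sensor in group $k$ and walk $v_j$ of a sensor in group $j$, set the covariance to
$$\pm\varepsilon\sqrt{(1-\bar\zeta_{kj}/\tau)/2},$$
with independent uniform signs. All other covariances, including those of the leftover sensors, are zero. Let $E$ be the rectangular matrix of these covariances, and $E_w$ its submatrix selected by $w$.

Consider a matrix with independent random signs, entries of size at most $\varepsilon$, and $a$ rows and columns in total. Hoeffding's inequality on $1/4$-nets of the two unit spheres shows that its norm exceeds $b$ with probability at most $9^ae^{-b^2/(8\varepsilon^2)}$. Hence, with probability $1-o(1)$,
$$\|E\|^2=\mathcal O(\varepsilon^2K\Delta),\qquad\max_w\|E_w\|^2=\mathcal O(\varepsilon^2K\ell).$$
By (17), $\|E\|\le1/2$ for small $c$. The full covariance is then at least $I/2$, and the construction in Appendix A realizes it. The instance has $\kappa=L=\xi=1$, coupling strength $\chi$, and conditioning constant $1/2$.

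**Recovering the cut.** Let $\Psi(w)$ be the average of $\sum\bar\zeta_{kj}$ over all ways of picking one sensor from each group. Then $\max_w\Psi(w)$ is the maximum in (18), and $\|E_w\|_F^2=\varepsilon^2r^2(M-\Psi(w)/\tau)/2$. Up to additive terms that do not depend on $w$, the entropy is $\frac12\log\det(I-E_wE_w^\top)$, and hence is
$$\frac{\varepsilon^2r^2}{4\tau}\Psi(w)-\mathrm{rem}(w),\qquad0\le\mathrm{rem}(w)\le\tfrac12\|E_w\|^2\|E_w\|_F^2=\mathcal O(\chi^4\ell/K).$$

Since $\chi/(2K_0)\le\varepsilon r\le\chi/K_0$, we have $\varepsilon^2r^2\Lambda/(4\tau)=\Theta(z)$. By (17), $\delta+\mathrm{rem}(w)=\mathcal O(cz)$. So, for small $c$, any joint walk of loss at most $\delta$ has $\Psi(w)\ge\max\Psi-\alpha\Lambda$. By (18), $\sqrt{\pi/2}\,\Psi(w)/\Lambda$ then estimates $\omega$ to within $3\alpha\sqrt{\pi/2}<4\alpha$.

This slack allows all numbers to be computed to polynomially many bits, with covariances rounded toward zero. The reduction takes time polynomial in $K$, $\Delta$, and $\nu$, which is $2^{\mathcal O(c\nu)}$. An algorithm as in the theorem would thus estimate the maximum cut in time $2^{\mathcal O(c\nu)}$ with probability $2/3-o(1)$. For small $c$, this contradicts (H). ∎
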